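# Church-Rosser Systems of Finite Index for All Regular Tree Languages, with the Optimal Index for Words

Claude

*Autonomous unpublished manuscript*

**Abstract**

The trees in one variable form a monoid under substitution. A Church-Rosser tree rewriting system has finite index if it reduces this monoid to a finite one. We prove that every finite algebra satisfies a finite, confluent, size-reducing system of finite index, even though the variable may occur any number of times in a tree. Hence these systems describe exactly the regular tree languages. This extends to trees the theorem that regular word languages are Church-Rosser congruential. For words we also determine how large the index must be. For $q\ge 2$ letters and a monoid with $n\ge 2$ elements, the least index is $q^{\Theta(n\log^*(qn))}$ in the worst case.

**Keywords:** Church-Rosser tree rewriting systems, regular tree languages, quotient monoid, markers, descriptional complexity.

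## 1 Introduction

A Church-Rosser system decides whether two trees are congruent by simplifying each to its unique normal form [8]. Jayasrirani, Thomas, Nagar and Robinson [9] gave a query learning algorithm for the systems whose quotient monoid is finite. Their learner finds one irreducible tree in each class, so its cost is governed by the number of classes, called the index. This raises two questions. Which tree languages can such systems describe? How large must the index be?

For words, the first question goes back to McNaughton, Narendran and Otto [12]. Diekert, Kufleitner and Weil [5] obtained all star-free languages. Diekert, Kufleitner, Reinhardt and Walter [4] then obtained all regular languages; see [3] for a survey. Their proof is a nested induction on the alphabet and the monoid.

Walter [15] studied the second question for his construction of Parikh-reducing systems, a more restrictive kind, for certain classes of regular languages. He reduced a bound that was not primitive recursive to a quadruple exponential one, and he proved an exponential lower bound for cyclic groups.

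For trees the first question is easy if only ground trees are counted. With a variable, two difficulties appear. Substitution copies subtrees at many leaves at once, and every rule must remain valid and decreasing in all its instances. We know of no earlier result for this case.

In this paper we prove the following.

1. Every finite algebra satisfies a finite, confluent, size-reducing system with only finitely many irreducible trees in one variable (Theorem 5.2).
2. For words, the least index needed for an $n$-element monoid over $q$ letters is $q^{\Theta(n\log^*(qn))}$ in the worst case (Theorems 4.1 and 4.2). The iterated logarithm is needed already for counting length modulo $n$.

The paper [9] orients rules by height. If only trees with at most one occurrence of the variable are counted, we can make the rules reduce height as well (Theorem 5.1).

Several ideas are borrowed. The use of one family of rules for powers and another for factors between markers comes from [4]. We take the markers to be well separated, as in Krieger's marker lemma [10], and this removes the induction altogether. Short markers come from the deterministic coin tossing of Cole and Vishkin [2], applied level by level as in locally consistent parsing [13]. Our use of Ramsey's theorem follows the study of local distributed algorithms [11, 14].

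## 2 Preliminaries

Let $\Sigma$ be a finite ranked alphabet, $X$ a countably infinite set of variables, and $x\in X$. We write $T_\Sigma(X)$ for the set of all trees and $T_\Sigma(x)$ for the trees with no variable other than $x$, ground trees included. The product $s\cdot t$ is obtained by substituting $t$ for every $x$ in $s$. This makes $T_\Sigma(x)$ a monoid.

The size $|t|$ is the number of nodes of $t$, and $|t|_x$ is the number of occurrences of $x$. A single node has height $0$. If the symbols have positive integer weights, with $x$ of weight $1$, then $\|t\|$ is the total weight of the nodes.

**Definition 2.1.** *A rule $\ell\to r$ is shrinking if $|r|<|\ell|$ and no variable occurs more often in $r$ than in $\ell$. A Church-Rosser system is a finite set $R$ of shrinking rules that is confluent on $T_\Sigma(X)$. Its index is the cardinality of the monoid $T_\Sigma(x)/\!\Leftrightarrow_R^*$. An algebra satisfies $R$ if it satisfies the identity $\ell=r$ for every rule of $R$.*

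Every application of a shrinking rule reduces size. If all symbols are unary, then trees are words, and we recover the finite confluent length-reducing systems of [4].

**Definition 2.2.** *A congruence on $T_\Sigma(x)$ is an equivalence $\equiv$ that is compatible with the symbols of $\Sigma$ and such that $s\equiv t$ implies $s\cdot u\equiv t\cdot u$. It is pointed if each class has a least tree $t_0$, meaning that $\|t_0\|<\|t\|$ and $|t_0|_x\le|t|_x$ for every other $t$ in the class.*

A terminating system is confluent if it is locally confluent, and it is locally confluent if its critical pairs are joinable [1]. We also use the theorem of Fine and Wilf [7]: a word of length at least $p+p'$ with periods $p$ and $p'$ has period $\gcd(p,p')$. Finally, $\log^* m$ is the number of times $\log_2$ must be applied to $m$ to reach a value at most $1$.

**Lemma 2.1.** *Let $\equiv$ be a congruence of finite index $I$ that is pointed for the size. Then $\equiv$ is the congruence on $T_\Sigma(x)$ of a Church-Rosser system with at most $\sum_{f\in\Sigma}I^{\mathrm{arity}(f)}$ rules.*

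*Proof.* Let $\nu(t)$ be the least tree in the class of $t$. Take the rules $\ell\to\nu(\ell)$, where $\ell=f(t_1,\dots,t_k)$ is not least but every $t_i$ is least. They are shrinking, and rewriting preserves classes. By induction, every irreducible tree in $T_\Sigma(x)$ is least. Hence $\nu(t)$ is the only normal form of $t\in T_\Sigma(x)$.

A critical pair comes from unifying a subtree of a left side $\ell(x)$ with a renamed left side $\ell'(y)$. If $y$ occurs in $\ell'$, the two trees differ, so their most general unifier eliminates at least one of $x,y$ and introduces no variable. Thus every overlap contains at most one variable, and its critical pair is joinable by the first paragraph. □

## 3 Marker Sets

Fix a finite alphabet $A$ and an integer $d\ge2$. A word is *periodic* if it has a period $p$ with $1\le p<d$. A *window* is a word of length $2d$. If two equal windows start at distance $p$ in a word, where $0<p<d$, then they have period $p$ and so are periodic.

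**Definition 3.1.** *Let $K\ge2d$. A set $\Omega\subseteq A^K$, whose elements are called markers, is a $(d,K,G)$-marker set if*

1. *in any word, distinct occurrences of markers start at least $d$ positions apart;*
2. *any word with a non-periodic window at distance at least $G$ from both ends contains a marker.*

**Example 3.1.** For $A=\{a,b\}$, the set $AabA\cup\{bbaa\}$ is a $(2,4,2)$-marker set.

**Lemma 3.1.** *No marker is periodic. A word without markers has the form $yvz$, where $|y|,|z|\le G+d$ and $v$ is empty or periodic.*

*Proof.* A periodic marker could be extended to a word containing two copies of it less than $d$ apart.

For the second statement, we may suppose that the word has length at least $2G+2d$. Take $|y|=|z|=G$. Then every window of $v$ is periodic. Let two consecutive windows have least periods $p$ and $p'$. Their overlap has period $\gcd(p,p')$ by Fine and Wilf. It contains a full period of each window, so both windows have period $\gcd(p,p')$. Hence $p=p'$, and this common value is a period of $v$. □

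We need two constructions. The first will be stable under substitution, and the second has small parameters.

**Lemma 3.2.** *If $A$ is totally ordered, there is a $(d,4d-2,d|A|^{2d})$-marker set in which membership of a word depends only on the order relations among its letters.*

*Proof.* Order the windows by putting the periodic ones first, and lexicographically within each of the two groups. A word of length $4d-2$ has $2d-1$ windows. Declare it a marker if the central window is strictly greater than all the others. If two markers were less than $d$ apart, each central window would exceed the other. This proves condition 1.

A non-periodic window differs from all other windows at distance less than $d$. If it is not the centre of a marker, one of them is greater, and that one is non-periodic too. Move to it and repeat. After fewer than $|A|^{2d}$ moves we reach the centre of a marker. This proves condition 2. □

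We use the result of Cole and Vishkin [2] in the following form. Suppose a disjoint union of directed paths is properly coloured with $C$ colours. Then a maximal independent set can be selected by a deterministic rule whose decision at a vertex depends only on its coloured neighbourhood of radius $O(\log^*C)$. Being local, the rule also applies to infinite paths.

**Lemma 3.3.** *If $|A|=q\ge2$, there is a $(d,K,G)$-marker set with $K,G=O(d\log^*(qd))$.*

*Proof.* Let $\xi\in A^{\mathbb Z}$. Colour each position by the window starting there, and let $P_0$ be the set of positions with non-periodic colour. Put $m=\lceil\log_2d\rceil$ and $d_j=\min(2^j,d)$. Then $d_1+\dots+d_m<3d$.

We construct $P_0\supseteq\dots\supseteq P_m$ so that the elements of $P_j$ are at least $d_j$ apart. Join two elements of $P_{j-1}$ if their distance is less than $d_j$. Since $d_j\le2d_{j-1}$, only consecutive elements are joined. The graph is therefore a union of paths, directed from left to right, and it is properly coloured. Let $P_j$ be the maximal independent set selected by the rule above. The rule has radius $\lambda=O(\log^*q^{2d})=O(\log^*(qd))$.

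The construction commutes with shifts. Whether $i\in P_m$ depends only on the letters within distance $r=2d+3d(\lambda+1)$ of $i$. Let $\Omega$ consist of the words $\xi_{-r}\cdots\xi_r$ for which $0\in P_m$, and put $K=2r+1$.

Every finite word extends to some $\xi$, so condition 1 holds. By maximality, each element of $P_0$ is within distance $3d$ of $P_m$. So condition 2 holds with $G=r+3d$. □

## 4 Church-Rosser Systems for Words

### Construction

We allow a little extra generality for use in Section 5. Fix a weighted alphabet $A$, a $(d,K,G)$-marker set $\Omega$, a subalphabet $A_1$, and a homomorphism $\varphi:A_1^*\to M$ with $|M|\le d$. Fix $\tau\ge2K$ and put $e=\mathrm{lcm}(1,\dots,d)$.

A *core* is a word $\omega v\omega'\in A_1^*$ with $\omega,\omega'\in\Omega$. Its *type* is $(\omega,\varphi(v),\omega')$. It is *long* if its length is at least $\tau+d$.

For each type that has a long core, start from a long core of least weight. While the core is long, we have $|v|\ge d$, so two of the $d+1$ shortest prefixes of $v$ have the same image. Delete the letters between them. We end with a core of the same type whose length lies in $[\tau,\tau+d)$. Call it the *representative* of the type. It is shorter and lighter than every long core of that type.

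Let $S$ consist of the following rules, possibly infinitely many.

- *Power rules:* $\delta^{\tau+d+e}\to\delta^{\tau+d}$, for primitive $\delta\in A^+$ with $|\delta|<d$.
- *Core rules:* each long core is rewritten to the representative of its type.

All rules reduce length and weight, and all right sides have length at least $\tau$. Moreover, every rule has the form
$$\alpha v\beta\to\alpha v'\beta,\qquad|\alpha|=|\beta|=K,\tag{1}$$
with $\varphi(v)=\varphi(v')$ if the left side is in $A_1^*$. For power rules this follows from $\tau\ge 2K$ and from $g^{i+e}=g^i$ for $g\in M$ and $i\ge d$.

### Correctness of the Construction

**Lemma 4.1.** *$S$ is confluent.*

*Proof.* We first show that one step from a long core gives either its representative or a long core of the same type. The type is preserved by (1). A power rule leaves at least $\tau+d$ letters. Suppose that a core rule is applied to a proper factor. Then the first markers of the two cores, or their last markers, are distinct occurrences. So at least $d$ letters lie outside the factor, and again at least $\tau+d$ letters remain. In particular, any two steps from a long core are joinable.

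Now consider two occurrences of left sides in a word. If they share at most $K$ letters, the steps commute by (1). Suppose they share more than $K$ letters.

If both are cores, their union is a long core. If one is a core and the other a power, then the power lies inside the core. Otherwise it would contain the first or last marker of the core, and markers are not periodic. In both cases the steps are joinable by the first paragraph.

If both are powers, of $\delta$ and $\delta'$, then Fine and Wilf and primitivity give $|\delta|=|\delta'|$. The union has period $|\delta|$, and each step removes $e|\delta|$ consecutive letters from it. The results are equal. □

**Lemma 4.2.** *An irreducible word without markers has length less than $2G+2d+d(\tau+d+e)$. An irreducible word in $A_1^*$ has the form $yuz$, where $y$ and $z$ contain no markers and $|u|<\tau+d$.*

*Proof.* A periodic word of length at least $d(\tau+d+e)$ admits a power rule, so Lemma 3.1 gives the first statement. For the second, let $u$ extend from the start of the first marker to the end of the last one, or be empty if there is no marker. If $|u|\ge\tau+d$, then $u$ is a long core. □

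### Size Analysis

**Theorem 4.1.** *Let $A$ be a weighted alphabet with $q\ge2$ letters. Let $\varphi:A^*\to M$ be a homomorphism, where $|M|\le n$ and $n\ge2$. There is a Church-Rosser system whose rules preserve $\varphi$ and reduce both length and weight, and whose index and number of rules are at most $q^{O(n\log^*(qn))}$. The implied constant is absolute.*

*Proof.* Take $A_1=A$, $d=n$, $\tau=2K$, and the markers of Lemma 3.3. A periodic word is determined by its length and a word of length less than $d$. By Lemma 3.1, the number of irreducible words without markers is therefore at most
$$F=q^{2(G+d+1)}\cdot q^d\cdot d(\tau+d+e).$$
By Lemmas 4.1 and 4.2, the congruence of $S$ is pointed and has index at most $F^2q^{\tau+d}$. Chebyshev's bound gives $e=2^{O(d)}$, so the index is as claimed.

Now apply Lemma 2.1. Each resulting rule is a nonempty sequence of $S$-steps, so it reduces weight and preserves $\varphi$. □

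For the lower bound, let $\rho(k)$ be the least number with the following property: every colouring of the $2k$-subsets of a $\rho(k)$-set with $(k+1)^{2k}$ colours has a monochromatic subset of size $6k$. By Erdős and Rado [6], $\rho(k)$ is at most a tower of twos of height $O(k)$.

**Theorem 4.2.** *Let $|A|=q\ge2$ and $n\ge2$. Every Church-Rosser system for which $(A^n)^*$ is a union of classes has index at least $q^{cn\log^*(qn)}$, where $c>0$ is an absolute constant.*

*Proof.* Congruent words have the same length modulo $n$. The normal form $\nu(u)$ is the unique shortest word congruent to $u$. Thus
$$D(u)=(|u|-|\nu(u)|)/n$$
is a nonnegative integer, and $D(u)\le D(uv)$.

Put $b=\lfloor n/2\rfloor$. Call the $Q=q^b$ words of length $b$ *blocks*, and order them arbitrarily. We claim that any set of $\rho(k)$ blocks contains $B_1<\dots<B_k$ such that $B_1\cdots B_k$ is irreducible.

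Colour each subset $\{B_1<\dots<B_{2k}\}$ by the list of the numbers $D(B_1\cdots B_j)$ for $1\le j\le2k$. Each of them is at most $2kb/n\le k$. Take a monochromatic set of size $6k$, and let $H$ consist of its $4k$ smallest blocks. There are then numbers
$$D_1\le\dots\le D_{2k}\le k$$
such that $D$ has the value $D_j$ on every increasing product of $j$ blocks of $H$.

Suppose that $0<D_j=D_{j+1}$ for some $j<2k$. For $B_1<\dots<B_{j+1}$ in $H$ we have
$$\nu(B_1\cdots B_j)\,B_{j+1}=B_1\,\nu(B_2\cdots B_{j+1}),$$
because both sides are shortest words congruent to $B_1\cdots B_{j+1}$. Take $B_1<\dots<B_{2j}$ in $H$ and put $V=B_{j+1}\cdots B_{2j}$. Using the equation $j$ times gives
$$\nu(B_1\cdots B_j)\,V=B_1\cdots B_j\,\nu(V).$$
Since $|\nu(V)|\le|V|-n$, the word $B_j\nu(V)$ is a suffix of $V$. So $V$ determines $B_j$. But $|H|\ge2j+1$, and if $V$ uses the $j$ greatest blocks of $H$, there are at least two choices for $B_j$. This is a contradiction.

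Hence the sequence $D_j$ increases strictly once it is positive. As $D_{2k}\le k$, we must have $D_k=0$. This proves the claim.

If $Q\ge\rho(k)$, double counting now gives at least
$$\binom Qk\Big/\binom{\rho(k)}k\ \ge\ \bigl(Q/\rho(k)\bigr)^k$$
irreducible words. When $\log^*Q$ exceeds a suitable constant, we can take $k$ proportional to $\log^*Q$ with $\rho(k)^2\le Q$. The index is then at least $q^{bk/2}$. This suffices because $b\ge n/3$ and $Q\ge qn/3$.

In the remaining case $\log^*(qn)$ is bounded, and the $q^{n-1}$ words of length $n-1$ are all irreducible. □

The syntactic monoid of $(A^n)^*$ has $n$ elements, so the two bounds match.

## 5 Church-Rosser Systems for Trees

Fix a finite $\Sigma$-algebra $\mathcal A$.

### Removing the Constants

Call a ground tree *simple* if no two subtrees rooted on one path have the same value in $\mathcal A$. Simple trees have height less than $|\mathcal A|$. For each non-simple tree $f(c_1,\dots,c_k)$ with all $c_i$ simple, choose one rule that rewrites it to a proper subtree of the same value. The resulting finite system $R_0$ has no overlaps, so it is confluent. Write $\bar t$ for the $R_0$-normal form of $t$.

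The simple trees form a finite algebra $\mathcal C$ in which a ground tree $t$ has the value $\bar t$. Put $\mathcal B=\mathcal A\times\mathcal C$, or $\mathcal B=\mathcal A$ if there are no constants.

Let $\Delta$ consist of the symbols obtained from a non-constant $f\in\Sigma$ by filling a proper, possibly empty, subset of its arguments with simple trees. The weight of such a symbol is $1$ plus the total size of these trees. Then $\Delta$ is finite and has no constants, and $\mathcal B$ is a $\Delta$-algebra. We identify $T=T_\Delta(x)$ with the set of non-ground $R_0$-irreducible trees in $T_\Sigma(x)$. Weight in $T$ is size over $\Sigma$.

If $\Delta$ is empty, $R_0$ proves both theorems below. We assume that it is not.

**Theorem 5.1.** *$\mathcal A$ satisfies a Church-Rosser system in which every instance of every rule reduces height, and in which the trees of $T_\Sigma(x)$ with at most one occurrence of $x$ fall into finitely many classes.*

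*Proof.* Apply the construction of Section 4 with $A=A_1$ the set of unary symbols of $\Delta$ and $\varphi$ their action on $\mathcal B$. Use $d\ge\max(2,|M|,|\mathcal A|)$ and the markers of Lemma 3.2. Lemmas 4.1, 4.2 and 2.1 give a finite, confluent, weight-reducing word system $R_1$ of finite index. Read its rules as rules over $\Sigma$, and take $R_0\cup R_1$.

The two sides of a rule of $R_1$ share their last $K\ge|\mathcal A|$ letters. In any instance, each letter above these adds exactly $1$ to the height. So the rule reduces height.

A ground critical pair is joinable by $R_0$, because all rules hold in $\mathcal C$. Simple trees are irreducible. A non-ground overlap must therefore involve two rules of $R_1$ whose paths to the variables do not diverge. This is an overlap of words, and it is joinable in $R_1$.

Finally, an irreducible tree with at most one $x$ is a simple tree or an $R_1$-irreducible word. □

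### Construction

We now treat all of $T$. Let $\varphi(t)$ be the unary function that $t$ defines on $\mathcal B$. There are at most $N=|\mathcal B|^{|\mathcal B|}$ such functions. Let $d$ be the greatest weight of a tree in $T$ of height at most $2N$. Note that $d>N$.

**Lemma 5.1.** *For every $h$ there is $W_h$ with the following property. Suppose that $\|s\|\ge W_h$ and that at most $h$ nodes of $s$ are protected. Then some subtree of $s$ can be replaced by one of its own proper subtrees with the same value of $\varphi$, so that no protected node is deleted and the weight falls by at most $d$.*

*Proof.* Choose $W_h$ so large that $s$ must have a path with $(h+1)(N+1)$ nodes. Suppose some subtree without protected nodes has height at least $N$. Then it contains a subtree of height exactly $N$. Two subtrees rooted on a longest path of the latter have the same value, and we replace the upper by the lower.

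Otherwise, all subtrees without protected nodes have height less than $N$. Along the long path of $s$, the number of protected nodes in the current subtree is non-increasing, so it is constant on some $N+1$ consecutive nodes. Two of the corresponding subtrees have the same value. The part between them has no protected node and has height at most $2N$. Delete it. □

Call a tree *big* if its weight is at least $d$, and *small* otherwise. A *fork* is a tree with at least two big immediate subtrees. A *letter* is an expression $f(s_1,\dots,\square,\dots,s_k)$ with $f\in\Delta$, one hole, and *sides* $s_i\in T$. Let $\Gamma$ be the finite set of letters whose sides are all small, and let $\Gamma_1$ be the set of unary letters $f(\square)$.

For a word $w$ of letters, $w[s]$ is the tree obtained by nesting the letters around $s$, with the first letter outermost. The weight of $w$ is $\|w[s]\|-\|s\|$.

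Every big tree is uniquely of the form $w[b]$, where $w\in\Gamma^*$ and $b$ is either a fork or a big tree with no big immediate subtree. We call $w$ its *spine*. If $s$ is big and $v\in\Gamma^*$, then the spine of $v[s]$ is $v$ followed by the spine of $s$.

Fix an order on $\Delta$. Order $T$ by comparing first $|t|_x$, then $\|t\|$, then the root symbols, and then the lists of immediate subtrees lexicographically. For $s,u\in T$ we have
$$|s\cdot u|_x=|s|_x|u|_x,\qquad\|s\cdot u\|=\|s\|+|s|_x(\|u\|-1).\tag{2}$$
By induction, $s<t$ implies $s\cdot u<t\cdot u$.

Order the letters by symbol, position of the hole, and list of sides. Let $w\cdot u$ be obtained by substituting $u$ in all sides of the word $w$. This operation is strictly increasing on letters. Let $\Omega\subseteq\Gamma^K$ be the marker set of Lemma 3.2. Then
$$\omega\in\Omega\ \text{ and }\ \omega\cdot u\in\Gamma^*\quad\text{imply}\quad\omega\cdot u\in\Omega.\tag{3}$$

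Let $J$ be the greatest weight of a word in $\Gamma^K$. Define, in this order,
$$L=J+d,\qquad W=W_{L+2d+1}+J,\qquad\tau=2K+W+d+L.$$
Let $S$ be the system of Section 4 for $A=\Gamma$, $A_1=\Gamma_1$, the homomorphism $w\mapsto\varphi(w[x])$, and these $\Omega$ and $\tau$.

**Definition 5.1.** *A tree is anchored if it has the form $\omega[s]$ with $|s|_x\ge L$, where either $\omega\in\Omega$, or $\omega$ is empty and $s$ is a fork. Its type is $(\omega,\varphi(s))$. It is heavy if it is anchored and has weight at least $W+d$.*

The decomposition $\omega[s]$ is unique, because $\omega$ is read from the spine.

For each type that has a heavy tree, start from a heavy tree $\omega[s]$ with the fewest occurrences of $x$. Protect $L$ leaves of $s$. If $\omega$ is empty, also protect the root and, in each of two big immediate subtrees, at most $d$ nodes of total weight at least $d$. Apply Lemma 5.1 repeatedly to $s$ until the weight of the whole tree lies in $[W,W+d)$. The result is anchored and has the same type. Call it the *representative* of the type.

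Define $\rightsquigarrow$ on $T$ by allowing the following replacements at any subtree.

- *Spine steps:* $\ell[s]\rightsquigarrow r[s]$, where $\ell\to r$ is in $S$ and $s$ is big.
- *Anchor steps:* a heavy tree is replaced by the representative of its type.

Every step reduces weight and does not increase the number of occurrences of $x$. Each replacement can be written as
$$\alpha[z]\rightsquigarrow\alpha[z'],\qquad z,z'\text{ big},\qquad\varphi(z)=\varphi(z'),\qquad|z'|_x\ge\min(|z|_x,L),\tag{4}$$
where either $\alpha\in\Gamma^K$, or $\alpha$ is empty and $z,z'$ are forks.

For anchor steps, (4) is immediate. For rules over $\Gamma_1$ it follows from (1). For any other power rule we have $z=\gamma\delta^{i+e}[s]$ and $z'=\gamma\delta^i[s]$, where $\alpha\gamma=\delta^K$ and $i=\tau+d-K\ge\max(d,L)$. The word $\delta$ acts on the at most $N$ values of $\varphi$, so $\varphi(z)=\varphi(z')$. Each copy of $\delta$ contains an $x$, so $|z'|_x\ge L$.

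### Correctness of the Construction

**Lemma 5.2.** *If $c$ is heavy and $c\rightsquigarrow c'$, then $c'$ is the representative of the type of $c$, or a heavy tree of the same type.*

*Proof.* Let $c=\omega[s]$, and assume that the step is not the anchor step at the root. Write the replaced subtree as $c_1=\alpha[z]$, as in (4).

If $\omega$ is empty, then $c$ is a fork, so no spine step applies at its root. Hence $z$ is a proper subtree of $s$. If $\omega\in\Omega$ and $c_1$ is not a subtree of $s$, then, being big, $c_1=\omega_2[s]$ for a nonempty suffix $\omega_2$ of $\omega$. In that case $c_1$ is not a fork, so $|\alpha|=K\ge|\omega_2|$. Both words are prefixes of the spine of $c_1$, so $z$ is again a subtree of $s$.

Thus $c'=\omega[s']$, where $s'$ is obtained from $s$ by replacing $z$ with $z'$. By (4), $c'$ is anchored and has the type of $c$.

It remains to bound the weight. A spine step leaves weight at least $\tau\ge W+d$. An anchor step replaces $c_1$ by a tree of weight at least $W$, so it suffices to show that $\|c\|-\|c_1\|\ge d$.

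If there is a fork strictly above $c_1$, one of its big subtrees is disjoint from $c_1$, and we are done. Otherwise $c=w[c_1]$ for a nonempty prefix $w$ of the spine, and so $\omega\in\Omega$. If $c_1$ is a fork, then $w$ is the whole spine and $|w|\ge K$. If not, the spine contains a second marker at distance $|w|$ from $\omega$. In both cases $|w|\ge d$. □

**Lemma 5.3.** *The relation $\rightsquigarrow$ is confluent.*

*Proof.* Steps at disjoint subtrees commute. So consider two steps from a tree $c$, one of them at the root. If $c$ is heavy, they are joinable by Lemma 5.2. Assume that $c$ is not heavy. Then the root step is a spine step $c=\ell[s]\rightsquigarrow r[s]$.

If the other step takes place within $s$, it leaves $s$ big, and the steps commute. Otherwise it replaces $\ell_2[s]$ for a nonempty suffix $\ell_2$ of $\ell$.

If it is a spine step, then both steps are $S$-steps on the spine of $c$. Every $S$-step on a spine is a spine step, so Lemma 4.1 joins them.

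If it is an anchor step, then $\ell_2[s]=\omega[z]$ is heavy, with $\omega\in\Omega$. Suppose that $|\ell_2|>K$. Then $\ell$ contains $\omega$, so $\ell$ is a core and begins with a marker. The subtree of $c$ below that marker contains $z$. Hence $c$ is heavy, contrary to assumption.

So $|\ell_2|\le K$. Then $\ell_2$ is a prefix of $\omega$, and the representative has the form $\ell_2[s']$ with $s'$ big. By (1), $\ell_2$ is also a suffix of $r$. The two results $r[s]$ and $\ell[s']$ therefore both rewrite to $r[s']$. □

**Lemma 5.4.** *There are finitely many $\rightsquigarrow$-irreducible trees.*

*Proof.* Take a chain of unary symbols in an irreducible tree and omit its lowest $d$ symbols. What remains lies above a big tree, so it is $S$-irreducible. By Lemma 4.2, such chains have bounded length. A tree with fewer than $L$ leaves has fewer than $L$ branching nodes. Hence the irreducible trees with fewer than $L$ leaves have bounded weight.

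Consider an irreducible big tree $\omega[s]$, where either $\omega\in\Omega$ and $s$ is big, or $\omega$ is empty and $s$ is a fork. Either $|s|_x<L$, or the tree is anchored and has weight less than $W+d$. So these trees have bounded weight. So do the trees with no big immediate subtree.

Any irreducible big tree is $w[c]$, where $w$ is the part of its spine before the first marker, or the whole spine if there is none. We have just bounded $\|c\|$. The word $w$ is $S$-irreducible and contains no marker, so Lemma 4.2 bounds its length. □

Let $\approx$ be the equivalence generated by $\rightsquigarrow$. It is compatible with the symbols of $\Delta$. We must still prove that it is stable under substitution.

**Lemma 5.5.** *If $t\approx t'$, then $t\cdot u\approx t'\cdot u$ for every $u\in T$.*

*Proof.* It suffices to treat one replacement at the root. We may assume that $u\ne x$, so that $\|u\|\ge2$.

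We first make an observation. Let $z,z'$ have the same value of $\varphi$ and at least $L$ leaves each, and let $z\cdot u$ and $z'\cdot u$ have weight at least $W+d$. Then, for $w\in\Gamma^*$,
$$w\cdot u\notin\Gamma^*\quad\text{implies}\quad w[z]\cdot u\approx w[z']\cdot u.\tag{5}$$
Indeed, write $w\cdot u=w_1w_2$, where the first letter of $w_2$ has a big side. Then $w_2[z\cdot u]$ and $w_2[z'\cdot u]$ are heavy forks of the same type, so they rewrite to the same representative.

Consider an anchor step $\omega[z]\rightsquigarrow\omega[z']$. Both $z$ and $z'$ have weight at least $W-J$ and at least $L$ leaves. By (2), both $z\cdot u$ and $z'\cdot u$ have weight at least $W-J+L=W+d$. If $\omega\cdot u\notin\Gamma^*$, use (5). Otherwise the two substituted trees are heavy and have the same type. This follows from (3) if $\omega\in\Omega$, and from the fact that forks remain forks if $\omega$ is empty.

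Consider a spine step. Substitution does not change a rule over $\Gamma_1$. Any other rule is a power rule whose word $\delta$ contains a non-unary letter. If $\delta\cdot u\in\Gamma^*$, then $\delta\cdot u$ is primitive, since substitution is injective on letters. So we again have a spine step. If $\delta\cdot u\notin\Gamma^*$, use (5) with $w=\delta$, $z=\delta^{\tau+d+e-1}[s]$ and $z'=\delta^{\tau+d-1}[s]$. These trees have the same value of $\varphi$, and each has at least $\tau\ge\max(L,W+d)$ leaves. □

**Theorem 5.2.** *Every finite $\Sigma$-algebra $\mathcal A$ satisfies a Church-Rosser system of finite index. Such a system can be computed from $\mathcal A$.*

*Proof.* By Lemmas 5.3, 5.4 and 5.5, $\approx$ is a pointed congruence of finite index on $T$, whose least trees are the irreducible ones. By (4), its pairs are identities of $\mathcal B$.

For $s,t\in T_\Sigma(x)$, put $s\equiv t$ if both are ground and $\bar s=\bar t$, or if both are non-ground and $\bar s\approx\bar t$. This equivalence has finite index and is pointed for the size. Its pairs are identities of $\mathcal A$. It is compatible with each $f\in\Sigma$, because equivalent ground arguments have the same normal form and so determine the same symbol of $\Delta$.

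Let $s\equiv t$ be non-ground. If $u$ is non-ground, the $R_0$-normal forms of $s\cdot u$ and $t\cdot u$ are $\bar s\cdot\bar u$ and $\bar t\cdot\bar u$, and Lemma 5.5 applies. If $u$ is ground, these normal forms are the values of $\bar s$ and $\bar t$ at $\bar u$ in $\mathcal C$, which agree. For ground $s,t$ substitution changes nothing. So $\equiv$ is a congruence, and Lemma 2.1 gives the system.

To compute a system, enumerate pairs consisting of a finite set $R$ of shrinking rules and a number $m$. For each pair, test whether $R$ is confluent, whether $\mathcal A$ satisfies $R$, and whether all trees of height $m$ in $T_\Sigma(x)$ are reducible. These tests are decidable, and we have shown that some pair passes them. □

**Corollary 5.1.** *A set of ground trees is regular if and only if it is a union of ground congruence classes of a Church-Rosser system of finite index.*

*Proof.* For a regular set, apply Theorem 5.2 to a finite algebra recognizing it. Conversely, the ground classes form a finite algebra that recognizes every union of them. □

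## Conclusion

Requiring a finite quotient monoid, as the learner of [9] does, excludes no regular tree language. For words, Theorems 4.1 and 4.2 give the price of this representation: a learner that lists the classes must list $q^{\Theta(n\log^*(qn))}$ of them in the worst case, even for the best choice of system.

Finiteness cannot hold for all numbers of variables at once. Let $\Sigma=\{+\}$, and suppose that $(\mathbb Z/2\mathbb Z,+)$ satisfies a Church-Rosser system whose left sides have height at most $m$. Consider a comb $y_1+(y_2+(y_3+\cdots))$ whose leaves cycle through $m+2$ variables. Only a left side without repeated variables can match a subtree of it. A valid rule with such a left side keeps every variable, so it is not shrinking. All these combs are therefore irreducible.

We leave open whether Theorem 5.2 holds for each fixed number $k\ge2$ of variables, and whether its rules can also be made to reduce height.

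## References

[1] F. Baader and T. Nipkow, *Term Rewriting and All That*, Cambridge University Press (1998).

[2] R. Cole and U. Vishkin, Deterministic coin tossing with applications to optimal parallel list ranking, *Information and Control*, 70 (1986), 32–53.

[3] V. Diekert and L. Fleischer, Church-Rosser systems, codes with bounded synchronization delay and local Rees extensions, *WORDS 2017*, arXiv:1707.00101.

[4] V. Diekert, M. Kufleitner, K. Reinhardt and T. Walter, Regular languages are Church-Rosser congruential, *Journal of the ACM*, 62 (2015), 39:1–39:20.

[5] V. Diekert, M. Kufleitner and P. Weil, Star-free languages are Church-Rosser congruential, *Theoretical Computer Science*, 454 (2012), 129–135.

[6] P. Erdős and R. Rado, Combinatorial theorems on classifications of subsets of a given set, *Proceedings of the London Mathematical Society* (3), 2 (1952), 417–439.

[7] N.J. Fine and H.S. Wilf, Uniqueness theorems for periodic functions, *Proceedings of the American Mathematical Society*, 16 (1965), 109–114.

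[8] J.H. Gallier and R.V. Book, Reductions in tree replacement systems, *Theoretical Computer Science*, 37 (1985), 123–150.

[9] M. Jayasrirani, D.G. Thomas, A.K. Nagar and T. Robinson, A learning algorithm for a subclass of tree rewriting systems.

[10] W. Krieger, On the subsystems of topological Markov chains, *Ergodic Theory and Dynamical Systems*, 2 (1982), 195–202.

[11] N. Linial, Locality in distributed graph algorithms, *SIAM Journal on Computing*, 21 (1992), 193–201.

[12] R. McNaughton, P. Narendran and F. Otto, Church-Rosser Thue systems and formal languages, *Journal of the ACM*, 35 (1988), 324–344.

[13] K. Mehlhorn, R. Sundar and C. Uhrig, Maintaining dynamic sequences under equality tests in polylogarithmic time, *Algorithmica*, 17 (1997), 183–198.

[14] M. Naor and L. Stockmeyer, What can be computed locally?, *SIAM Journal on Computing*, 24 (1995), 1259–1277.

[15] T. Walter, Parikh-reducing Church-Rosser representations for some classes of regular languages, arXiv:1703.10056 (2017).
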